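# Running Time of the CMA-ES with Evolution Paths: Dimension Times Kullback–Leibler Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes what the evolution paths contribute to the running time of the covariance matrix adaptation evolution strategy (CMA-ES).

We study the algorithm with a finite population, ranking-based weights, cumulative step-size adaptation, and both the rank-one and the rank-$\mu$ update. Its parameters scale with the dimension $d$ as the defaults do, with more conservative constant factors. The fitness is a decreasing transformation of a convex function whose curvature lies within a constant factor of an unknown matrix $H$. We measure the difficulty of an instance by $\Psi_0$, twice the Kullback–Leibler divergence between the suitably rescaled initial sampling distribution and the normal distribution with covariance $H^{-1}$.

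We first prove that, from a step-size of the customary magnitude, relative accuracy $\varepsilon$ is reached with high probability in $O(d(\Psi_0+\ln(d/\varepsilon)))$ evaluations. Convergence is almost surely linear from every initial distribution. On the cigar function with condition number $\kappa\ge d$ the bound is $O(d\ln(\kappa/\varepsilon))$, which is optimal among comparison-based algorithms. We then prove that the evolution path is responsible for this speed. There is an instance that the CMA-ES solves to any fixed accuracy in $O(d\ln d)$ iterations, while without cumulation in the rank-one update it does not halve the error in $d^2$ iterations.

**Contents.** 1. Introduction. 2. The CMA-ES with Evolution Paths. 3. Divergence from the Inverse Hessian. 4. Running Time in Terms of the Divergence. 5. Speed-Up Due to the Evolution Path. 6. Summary.

## 1. Introduction

The CMA-ES [12, 13] searches for the maximizer of a fitness function on $\mathbb R^d$ by ranking samples from a normal distribution and adapting that distribution to the ranking. It also stores two discounted sums of the recent steps of the mean, called evolution paths. One controls the global step-size. The other enters the covariance matrix through the rank-one update.

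Akimoto, Nagata, Ono and Kobayashi [2] removed the paths and the step-size and identified what remains as natural gradient learning. They closed by asking for a theory of the paths. Their viewpoint was developed into information-geometric optimization [16], whose convergence is still being studied [14]. The rank-one update has since been interpreted as a momentum term [15] and as the effect of a prior distribution [9]. These interpretations explain the form of the update, but they do not bound the time that it saves.

In experiments the saving can be a factor of order $d$. The covariance learning rates are of order $d^{-2}$, so one expects adaptation to take order $d^2$ iterations. Yet a function with a single long axis, the cigar, is solved in a number of evaluations proportional to $d$ [10, 13]. For example, when $d$ grows from 10 to 80, the cost reported in [9, Table 2] grows from 4,423 to 31,951 evaluations on the cigar, and from 6,078 to 265,855 on an ellipsoid with the same condition number. The accepted heuristic is that cumulation amplifies any component shared by successive steps [11].

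The convergence theorems known to us do not cover this effect. Linear convergence has been proved for the (1+1)-ES on a class containing the smooth strongly convex functions [1], and locally for a step-size adaptive strategy without cumulation [7]. Cumulative step-size adaptation has been analyzed rigorously on linear functions [5]. The Hessian estimation evolution strategy, which uses function values, attains an instance-independent asymptotic rate on quadratics [8]. The closest result is that of Gissler [6], who proved linear convergence of a CMA-ES on ellipsoidal functions through the ergodicity of a normalized Markov chain. That result is asymptotic, whereas the effect of the path shows in the duration of the adaptation phase.

This paper bounds that duration by a quantity from information geometry. Our first result is that the CMA-ES needs $O(d)$ iterations per unit of Kullback–Leibler (KL) divergence between its initial distribution and the ideal one, and $O(d)$ iterations per digit of accuracy. The divergence is at most $\ln\kappa$ on the cigar and at most $d\ln\kappa$ on any quadratic with condition number $\kappa$. One formula therefore gives both scalings in the experiment above. The result holds in every dimension and is not confined to quadratics.

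Our second result is a separation. We switch off cumulation in the rank-one update, leave all other parameters unchanged, and prove that the algorithm stagnates on the cigar for $d^2$ iterations. A counting argument further shows that no comparison-based algorithm improves on the order that the CMA-ES attains there.

Section 2 specifies the algorithm. Section 3 introduces the functions, the divergence and the parameters. Section 4 proves the running time bound. Section 5 proves the lower bounds and interprets the results, and Section 6 summarizes them.

## 2. The CMA-ES with Evolution Paths

We use the complete algorithm of [2, Section 2]. Fix $\lambda\ge2$ and weights $w_1\ge\dots\ge w_\lambda\ge0$ that sum to one and are not all equal. Let $\mu=1/\sum_i w_i^2\in[1,\lambda]$. Let $\chi$ be the expected length of a standard normal vector in $\mathbb R^d$, so that $\sqrt d/2\le\chi\le\sqrt d$. Matrix square roots are symmetric.

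The algorithm starts from a mean $m_0$, a step-size $\sigma_0>0$, a positive definite matrix $C_0$ and paths $p_0=q_0=0$. Iteration $t$ has three steps.

1. Draw independent standard normal vectors $z_1,\dots,z_\lambda$ and set $x_i=m_t+\sigma_tC_t^{1/2}z_i$.
2. Let $R_i$ be the rank of $x_i$ in order of decreasing fitness, with ties broken by index, and set $y_t=\sum_iw_{R_i}z_i$.
3. Apply the following updates.

*Mean vector:*
$$m_{t+1}=m_t+\sigma_tC_t^{1/2}y_t .$$

*Global step-size:*
$$p_{t+1}=(1-c_\sigma)p_t+\sqrt{c_\sigma(2-c_\sigma)\mu}\;y_t,\qquad \sigma_{t+1}=\sigma_t\exp\Big(\frac{c_\sigma}{d_\sigma}\Big(\frac{|p_{t+1}|}{\chi}-1\Big)\Big).$$

*Covariance matrix:*
$$q_{t+1}=(1-c_c)q_t+\sqrt{c_c(2-c_c)\mu}\;C_t^{1/2}y_t,$$
$$C_{t+1}=(1-c_1-c_\mu)C_t+c_1q_{t+1}q_{t+1}^{\mathrm T}+c_\mu\sum_iw_{R_i}C_t^{1/2}z_iz_i^{\mathrm T}C_t^{1/2}.$$

The choice $c_c=1$ switches off cumulation in the rank-one update. We write $\mathbb E_t$ for the expectation given everything before iteration $t$.

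Let $N_{1:\lambda}\ge\dots\ge N_{\lambda:\lambda}$ be the order statistics of $\lambda$ independent standard normal variables. The strength of selection is
$$a=\sum_jw_j\,\mathbb E[N_{j:\lambda}]>0 .$$
Whatever the ranking is, the Cauchy–Schwarz inequality gives
$$\mu\,y_ty_t^{\mathrm T}\preceq\sum_iz_iz_i^{\mathrm T}.\tag{1}$$

## 3. Divergence from the Inverse Hessian

This section defines the quantities in which the results are stated, and rewrites the evolution path as a displacement in the search space.

**Fitness Functions.** The fitness is $f=g\circ\varphi$, where $g$ is strictly decreasing. The function $\varphi$ is differentiable and has minimum $\varphi(x^*)=0$. We assume that for some positive definite $H$ and some $\nu\ge1$,
$$\frac1{2\nu}|x'-x|_H^2\le\varphi(x')-\varphi(x)-\nabla\varphi(x)^{\mathrm T}(x'-x)\le\frac12|x'-x|_H^2\quad\text{for all }x,x',\tag{2}$$
where $|x|_H^2=x^{\mathrm T}Hx$. Every smooth strongly convex function satisfies (2) for some $\nu$. Every positive definite quadratic satisfies it with $\nu=1$, whatever its condition number.

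**Fisher Metric.** Put $\Sigma_t=\sigma_t^2C_t$. The Fisher length of a displacement $x$ of the mean is $|x|_t=|\Sigma_t^{-1/2}x|$. We define
$$\tau_t=\operatorname{tr}(H\Sigma_t),\qquad G_t=\frac{|\Sigma_t^{1/2}\nabla\varphi(m_t)|}{\tau_t}.$$
Thus $G_t$ compares the linear and quadratic variation of $\varphi$ across the population. A large $G_t$ means that the step-size is too small.

**Divergence.** Let
$$\Psi_t=2\min_{\sigma>0}D_{\mathrm{KL}}\big(\mathcal N(0,\sigma^2C_t)\,\|\,\mathcal N(0,H^{-1})\big)=d\ln\frac{\operatorname{tr}(HC_t)}{d}-\ln\det(HC_t).$$
If $h_1,\dots,h_d$ are the eigenvalues of $HC_t$ divided by their average, then $\Psi_t=\sum_j(h_j-1-\ln h_j)$. Every term is nonnegative, so $h_j\ge e^{-\Psi_t-1}$. Consequently
$$\frac{\tau_t}{d}e^{-\Psi_t-1}|x|_t^2\le|x|_H^2\le\tau_t|x|_t^2.\tag{3}$$
By (2) and (3), $\varphi$ is convex and $\tau_t$-smooth in the norm $|\cdot|_t$. Its gradient is therefore $\tau_t$-Lipschitz from this norm to the dual norm.

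**Parameters.** For a small constant $\gamma>0$ we assume
$$c_\sigma=\frac{\gamma^4}{d},\qquad d_\sigma=\gamma^{-3},\qquad 0\le c_1,c_\mu\le\frac{\gamma^{12}}{d^2},\qquad c_c\in\{c_\sigma,1\}.\tag{4}$$
For fixed $\lambda$, the defaults [10] also have $c_\sigma$ and $c_c$ of order $1/d$, $d_\sigma$ of order one, and $c_1$ and $c_\mu$ of order $1/d^2$. We abbreviate
$$c=c_\sigma,\qquad\bar c=c_1+c_\mu,\qquad\eta=\frac{c_\sigma}{d_\sigma}=\gamma^3c,\qquad\rho=\frac4{\gamma c},\qquad\omega=\sqrt{c(2-c)\mu}.$$
Note that $\sqrt{cd}=\gamma^2$, $\eta\rho=4\gamma^2$ and $c\le\omega^2\le2c\lambda$.

**Lagged Mean.** Define $v_0=0$ and $v_{t+1}=(1-c)v_t+\omega C_t^{1/2}y_t$. If $c_c=c$, then $v_t=q_t$. Otherwise $v_t$ serves only in the analysis. Put
$$u_t=C_t^{-1/2}v_{t+1},\qquad\alpha_t=\frac{|p_{t+1}|}{\chi},\qquad\beta_t=\frac{|v_{t+1}|_H^2}{\operatorname{tr}(HC_t)}.$$
Then $\sigma_{t+1}=\sigma_te^{\eta(\alpha_t-1)}$. We call $\bar m_t=m_t-(1-c)\sigma_tv_t/\omega$ the lagged mean. Substitution gives $m_{t+1}-\bar m_t=\sigma_tv_{t+1}/\omega$, and hence
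$$|m_{t+1}-\bar m_t|_t=\frac{|u_t|}{\omega},\qquad|m_{t+1}-\bar m_t|_H^2=\frac{\tau_t\beta_t}{\omega^2},\tag{5}$$
$$\bar m_{t+1}=(1-\theta_t)\bar m_t+\theta_tm_{t+1},\qquad\theta_t=1-(1-c)\frac{\sigma_{t+1}}{\sigma_t}.\tag{6}$$

## 4. Running Time in Terms of the Divergence

We state the main theorem and its consequences, give the proof, and end with remarks on special cases.

### 4.1. General Bound

**Theorem 4.1.** *There is $\gamma_0>0$, depending only on $\lambda$, $\nu$ and $a$, with $1/\gamma_0$ bounded by a polynomial in $\lambda$, $\nu$ and $1/a$, such that the following holds. Assume (2) and (4) with $\gamma\le\gamma_0$, $c_c=c_\sigma$, $c_1>0$ and $c_\mu\le\gamma c_1$. For arbitrary $d$, $m_0$, $\sigma_0$ and $C_0$, let*
$$t_*=\frac{8\Psi_0}{c_1d}+\gamma^{-10}d^2\ln\max(1,G_0).$$

*(a) For every $T\ge1$, with probability at least $1-3T^2\exp(-\sqrt d/\gamma^2)$,*
$$\varphi(m_t)\le\gamma^{-6}d\,\tau_0\exp\Big(-\frac\eta2(t-t_*)\Big)\qquad\text{for all }t_*\le t\le T.$$

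*(b) Almost surely, $\limsup_{t\to\infty}t^{-1}\ln\varphi(m_t)\le-\eta/4$.*

To read this as a running time, fix $\lambda$, the weights, $\nu$ and $\gamma$, and take $c_1=\gamma^{12}/d^2$. Let $r_0=|C_0^{-1/2}(m_0-x^*)|>0$ and suppose that $\sigma_0\ge r_0$. The Lipschitz property of the gradient gives $G_0\le1$, so the second term of $t_*$ vanishes. By (2) and (3),
$$\tau_0\le2\nu d\,e^{\Psi_0+1}(\sigma_0/r_0)^2\varphi(m_0).$$
Hence $\varphi(m_t)\le\varepsilon\varphi(m_0)$, for $\varepsilon\le1/2$, after
$$O\Big(d\Big(\Psi_0+\ln\frac{d\,\sigma_0}{\varepsilon\,r_0}\Big)\Big)\tag{7}$$
iterations. The number of evaluations has the same order. The failure probability is negligible unless (7) is exponentially large in $\sqrt d$.

The proof rests on an alternative. If the path is short, the step-size decreases. If it is long, the rank-one update increases $\det C_t$. The main work is to show that the path is, on average, short in the norm $|\cdot|_H$. The rank-one update then adds little to $\operatorname{tr}(HC_t)$, so a long path reduces the divergence.

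### 4.2. Proof of the Bound

The letter $b$ denotes a positive constant that may change from line to line and is bounded by a fixed polynomial in $\lambda$, $\nu$ and $1/a$. We write $A\lesssim B$ for $A\le bB$. These constants never depend on $\gamma$, $d$, $H$ or the initial state. We take $\gamma_0$ so small that $b\gamma^{1/4}$ is below any required absolute constant for each of the finitely many $b$ in this paper.

Lemmas 4.2–4.6 use only (2) and (4). In particular, they also hold when $c_c=1$.

**Selection.** Let $n$ be the unit vector along $-\Sigma_t^{1/2}\nabla\varphi(m_t)$, or any fixed unit vector if the gradient vanishes. Let $N_{j:\lambda}$ be the $j$th largest of the numbers $n^{\mathrm T}z_i$, and put
$$A_t=\sum_jw_jN_{j:\lambda},\qquad Q_t=\frac1{\tau_t}\sum_i|\Sigma_t^{1/2}z_i|_H^2 .$$

**Lemma 4.2.** *For every $t$ and every real $s$,*
$$\varphi(m_{t+1})\le\varphi(m_t)+\tau_t(Q_t-A_tG_t),\tag{8}$$
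$$\mathbb E_t\,e^{(Q_t-2\lambda)/4}\le1,\qquad\mathbb E_t\,e^{s(a-A_t)}\le e^{s^2/2}.\tag{9}$$

*Proof.* Convexity gives $\varphi(m_{t+1})\le\sum_iw_{R_i}\varphi(x_i)$. By the rearrangement inequality, this sum does not decrease if the weights are assigned in order of decreasing $n^{\mathrm T}z_i$ instead. The upper bound in (2) now gives (8).

A nonnegative quadratic form of trace one in a standard normal vector is a convex combination of squares of standard normal variables. By Jensen's inequality, the exponential of a quarter of it has expectation at most $\sqrt2\le e^{1/2}$. The variable $Q_t$ is a sum of $\lambda$ independent such forms, which gives the first bound in (9). The second is Gaussian concentration, since $A_t$ is a 1-Lipschitz function of $(n^{\mathrm T}z_i)_i$ with mean $a$. ∎

**Available Progress.** Let $B_t=\{x:|x-\bar m_t|_t\le\rho\}$ and $\varphi_t^*=\min_{B_t}\varphi$. Define
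$$X_t=1+\frac{\varphi(m_t)-\varphi_t^*}{\rho\tau_t},\qquad Y_t=\frac{\varphi(\bar m_t)-\varphi_t^*}{\rho\tau_t}\ge0 .$$
If $|m_t-\bar m_t|_t\le\rho/5$, then
$$1\le X_t\le1+2G_t,\qquad G_t\le\sqrt\rho\,X_t.\tag{10}$$
The first two inequalities follow from $m_t\in B_t$ and convexity. For the third, the point $m_t+\sqrt\rho\,\Sigma_t^{1/2}n$ lies in $B_t$ and has value at most $\varphi(m_t)-\sqrt\rho\,\tau_tG_t+\rho\tau_t/2$. Under the same condition we set
$$\zeta_t=\frac{Q_t-2\lambda-(A_t-a/2)G_t}{X_t},$$
and otherwise we set $\zeta_t=0$.

**Good Intervals.** Let $L=\lceil\gamma^{-12}d^3\rceil$ and
$$\Xi_t=1+|p_{t+1}|^2+|u_t|^2+\sum_i|z_i|^2,$$
where the $z_i$ are those of iteration $t$. We call an interval $[S,T)$ of iterations *good* if the following two conditions hold.

- **(E1)** $\Xi_t\le150\lambda/c$ for all $\max(0,S-L)\le t<T$.
- **(E2)** $\sum_{k=s}^{t-1}(Q_k-2\lambda)\le\rho$ and $\sum_{k=s}^{t-1}\zeta_k\le\rho$ for all $S\le s<t\le T$.

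**Lemma 4.3.** *The inequality in (E1) fails at a given $t$ with probability at most $3e^{-2/c}$. Almost surely, the set of $t$ at which it fails has upper density at most $3e^{-2/c}$, and $\limsup_t t^{-1}\sum_{k<t}\Xi_k^2\lesssim c^{-2}$. Given the past at time $S$, (E2) fails with probability at most $2(T-S)^2e^{-1/\sqrt c}$. In particular, $[0,T)$ is good with probability at least $1-3T^2e^{-1/\sqrt c}$.*

*Proof.* Let $r_t$ stand for either $p_t$ or $C_t^{-1/2}v_t$. Then $r_t'=(1-c)r_t+\omega y_t$ is $p_{t+1}$ or $u_t$, respectively. Since $C_{t+1}\succeq(1-\bar c)C_t$, we have $|r_{t+1}|^2\le|r_t'|^2/(1-\bar c)$ in both cases.

Let $\hat r$ be a unit vector along $r_t$, and put $Z_t=\sum_i\big((\hat r^{\mathrm T}z_i)^2+c|z_i|^2\big)$. By (1),
$$2\omega|r_t^{\mathrm T}y_t|\le c|r_t|^2+2\sum_i(\hat r^{\mathrm T}z_i)^2,\qquad\omega^2|y_t|^2\le2c\sum_i|z_i|^2 .$$
Thus $|r_t'|^2\le(1-c+c^2)|r_t|^2+2Z_t$. Since $\bar c\le2\gamma^8c$, both $|r_t'|^2$ and $|r_{t+1}|^2$ are at most $(1-c/2)|r_t|^2+3Z_t$. By induction,
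$$|r_t'|^2\le3U_t,\qquad U_t=\sum_{k\le t}(1-c/2)^{t-k}Z_k .$$

By rotational invariance, the $Z_k$ are independent and identically distributed. We extend them to negative $k$ and include those terms in $U_t$, which makes $(U_t)$ stationary and ergodic. Each $Z_k$ is a sum of $\lambda$ independent quadratic forms of trace $1+cd\le2$. Hence $\mathbb Ee^{Z_k/8}\le e^{\lambda/2}$, and Jensen's inequality gives $\mathbb Ee^{U_t/8}\le e^{\lambda/c}$. It follows that
$$\Pr(3U_t>48\lambda/c)\le e^{-2/c},\qquad\mathbb EU_t^2\lesssim c^{-2}.$$
The same two bounds hold for $\sum_i|z_i|^2$ in place of $3U_t$, because $\mathbb E\exp(\frac14\sum_i|z_i|^2)\le e^{\lambda d/2}$. A union bound and the ergodic theorem give the assertions about $\Xi_t$.

Next we show that $\mathbb E_t\exp(a\zeta_t/(2\sqrt\rho))\le1$. We may assume that (10) holds. Then $s=aG_t/(\sqrt\rho X_t)$ lies in $[0,a]$. By the Cauchy–Schwarz inequality, the square of the expectation is at most
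$$\mathbb E_t\exp\Big(\frac{a(Q_t-2\lambda)}{\sqrt\rho X_t}\Big)\cdot\mathbb E_t\,e^{s(a/2-A_t)} .$$
Both factors are at most one by (9), since $a/\sqrt\rho\le1/4$ and $s^2\le sa$.

By Markov's inequality, a given sum in (E2) exceeds $\rho$ with probability at most $e^{-\rho/4}$ or $e^{-a\sqrt\rho/2}$, respectively. Both numbers are at most $e^{-1/\sqrt c}$. A union bound finishes the proof. ∎

The next three lemmas are deterministic. Inequality (11) below is the point at which cumulative step-size adaptation is needed. Whenever the ball $B_t$ moves quickly, the step-size grows enough to offset the lower values that come within reach.

**Lemma 4.4.** *Let $[S,T)$ be good, let $S\le t<T$, and put $\Delta_t=C_t^{-1/2}C_{t+1}C_t^{-1/2}-I$.*

1. *$\|\Delta_t\|_F\lesssim\gamma\eta$. In particular, $e^{-\eta}C_t\preceq C_{t+1}\preceq e^\eta C_t$.*
2. *$\eta\alpha_t\lesssim\gamma c$. In particular, $c/2\le\theta_t\le2c$ and $\Sigma_t/2\preceq\Sigma_{t+1}\preceq2\Sigma_t$.*
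3. *$|u_t-p_{t+1}|\le\gamma\chi$.*
4. *$|m_{t+1}-\bar m_t|_t\le\rho/5$ and $|m_t-\bar m_t|_t\le\rho/5$. The latter also holds for $t=T$.*
5. *For every $x$ with $|x-\bar m_t|_t\le\rho/5$,*
$$\frac{\varphi(x)-\varphi_{t+1}^*}{\tau_{t+1}}\le e^{3\eta}\,\frac{\varphi(x)-\varphi_t^*}{\tau_t}.\tag{11}$$

*Proof.* The vector $C_t^{-1/2}q_{t+1}$ is either $u_t$ or $\sqrt\mu\,y_t$. By (1) and (E1),
$$\|\Delta_t\|_F\le\bar c(\sqrt d+\Xi_t)\lesssim\frac{\gamma^{12}}{d^2c}=\gamma\eta .$$
Also $\alpha_t\lesssim1/\sqrt{cd}=\gamma^{-2}$. This proves parts 1 and 2, on the whole range of (E1).

For part 3, put $M=C_t^{1/2}$ and $M'=C_{t+1}^{1/2}$. Then
$$M'(M'-M)+(M'-M)M=M\Delta_tM .$$
Let $(e_i')$ and $(e_j)$ be orthonormal eigenbases of $M'$ and $M$, with eigenvalues $s_i'$ and $s_j$. The identity gives
$$e_i'^{\mathrm T}(I-M'^{-1}M)e_j=\frac{s_j}{s_i'+s_j}\;e_i'^{\mathrm T}M'^{-1}M\Delta_te_j .$$
Since $\|M'^{-1}M\|^2=\|(I+\Delta_t)^{-1}\|\le2$, we obtain $\|I-M'^{-1}M\|_F\le2\|\Delta_t\|_F$. Now
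$$u_{t+1}-p_{t+2}=(1-c)(M'^{-1}Mu_t-p_{t+1}),$$
and $\|\Delta_t\|_F|u_t|\lesssim\gamma\eta/\sqrt c=\gamma^2c\sqrt d$. Therefore
$$|u_{t+1}-p_{t+2}|\le(1-c)|u_t-p_{t+1}|+c\gamma\chi/2 .$$
If $S\le L$, we iterate this from $u_0=p_1$. Otherwise we start at time $S-L$. The difference there is at most $b\chi/\gamma^2$, and it is damped by the factor $(1-c)^L\le\exp(-\gamma^{-8})$. Part 3 follows in both cases.

Part 4 follows from (5), because $|u_t|/\omega\lesssim1/c=\gamma\rho/4$. For its second inequality, use $\bar m_0=m_0$ and
$$|m_t-\bar m_t|_t=(1-c)|C_t^{-1/2}v_t|/\omega\le|u_{t-1}|/\omega\qquad(t\ge1).$$

For part 5, equations (5) and (6) and parts 2 and 3 give
$$|\bar m_{t+1}-\bar m_t|_t\le2\sqrt{cd}\,(\alpha_t+\gamma)=\rho\eta(\alpha_t+\gamma)/2 .$$
Let $x'$ minimize $\varphi$ over $B_{t+1}$. By part 1, $|\cdot|_t\le e^{\eta(\alpha_t-1/2)}|\cdot|_{t+1}$. Using $e^s\le1+s+s^2$ for $s\le1$, and $\eta\alpha_t\le1/10$, we get
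$$|x'-\bar m_t|_t\le\rho\Big(e^{\eta(\alpha_t-1/2)}+\frac{\eta(\alpha_t+\gamma)}2\Big)\le\rho\Big(1+\frac85\eta\alpha_t\Big).$$
The point $(x'+2\eta\alpha_tx)/(1+2\eta\alpha_t)$ therefore belongs to $B_t$. Convexity yields
$$\varphi(x)-\varphi(x')\le(1+2\eta\alpha_t)\big(\varphi(x)-\varphi_t^*\big).$$
The right-hand side is nonnegative, and $\tau_{t+1}\ge e^{2\eta\alpha_t-3\eta}\tau_t$. This proves (11). ∎

For a good interval, define the duration of the initial transient by
$$t_0=\frac{8\rho}{a}\ln\max\big(1,\,X_S/2,\,Y_S/2\big).$$
After this transient, the step-size is never too small on average.

**Lemma 4.5.** *Let $[S,T)$ be good. For $S\le t\le T$,*
$$\max(X_t,Y_t)\lesssim\exp\Big(\frac{a\,(S+t_0-t)_+}{8\rho}\Big).\tag{12}$$
*For $S+t_0\le s\le t\le T$, we have $\sum_{k=s}^{t}G_k\lesssim\rho+t-s$.*

*Proof.* Inequality (11) with $x=m_{t+1}$, together with (8), gives
$$X_{t+1}\le e^{3\eta}\big(X_t+(Q_t-A_tG_t)/\rho\big).$$
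Taking logarithms,
$$\rho(\ln X_{t+1}-\ln X_t)\le\zeta_t+\Big[12\gamma^2+\frac{2\lambda-aG_t/2}{X_t}\Big].\tag{13}$$
The bracket is always at most $2\lambda+1$. By (10), $G_t\ge(X_t-1)/2$. The bracket is therefore at most $-a/8$ whenever $X_t>X_*:=32\lambda/a+4$.

If $X_k>X_*$ for all $S\le k<t$, then (13) and (E2) give $\ln X_t\le\ln X_S+1-a(t-S)/(8\rho)$. Otherwise, summing (13) from the last $k<t$ with $X_k\le X_*$ gives $\ln X_t\le\ln X_*+2$. In both cases
$$X_t\le\bar X_t:=e^2X_*\exp\big(a(S+t_0-t)_+/(8\rho)\big).$$

Convexity in (6), and (11) with $x=\bar m_t$, give
$$Y_{t+1}\le(1-\theta_t)e^{3\eta}Y_t+\theta_tX_{t+1}.$$
We have $\bar X_t\le e^{a/(8\rho)}\bar X_{t+1}$. Since $3\eta+a/(8\rho)\lesssim\gamma c$, we also have $(1-\theta_t)e^{3\eta+a/(8\rho)}\le1-\theta_t/2$. Induction gives $Y_t\le2\bar X_t$, which proves (12).

For $k\ge S+t_0$ we now have $1\le X_k\lesssim1$. Summing (13) from $s$ to $t-1$ and using (E2) gives $\sum_{k=s}^{t-1}G_k\lesssim\rho+t-s$. The last term satisfies $G_t\lesssim\sqrt\rho$ by (10). ∎

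Under random selection, $\beta_t$ would be about one on average. Selection on $\varphi$ makes it much smaller, however badly $C_t$ fits $H^{-1}$.

**Lemma 4.6.** *Let $[S,T)$ be good. For $S+t_0\le s\le t\le T$,*
$$\sum_{k=s}^{t-1}\beta_k\lesssim\rho+\sqrt\gamma\,\sum_{k=s}^{t-1}(1+\alpha_k).\tag{14}$$

*Proof.* Put $D_k=\max\big(0,\varphi(m_{k+1})-\varphi(\bar m_k)\big)$. By (2), the function $\varphi-|\cdot|_H^2/(2\nu)$ is convex. Hence (5) and (6) give
$$\varphi(\bar m_{k+1})\le\varphi(\bar m_k)+\theta_kD_k-\frac{\theta_k(1-\theta_k)}{2\nu\omega^2}\tau_k\beta_k .$$
Subtract $\varphi_{k+1}^*$, divide by $\tau_{k+1}$, and apply (11) with $x=\bar m_k$. Since $\theta_k(1-\theta_k)\ge c/4$, $\omega^2\le2c\lambda$ and $\tau_{k+1}\le2\tau_k$, we obtain
$$\frac{\beta_k}{32\nu\lambda}\le\rho\big(e^{3\eta}Y_k-Y_{k+1}\big)+\frac{2cD_k}{\tau_{k+1}}.\tag{15}$$

We bound $D_k$ in two ways. First, $\bar m_k\in B_{k+1}$ by (6) and parts 2 and 4 of Lemma 4.4, so
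$$cD_k/\tau_{k+1}\le c\rho X_{k+1}\lesssim1/\gamma .$$
Second, convexity at $m_{k+1}$ gives
$$cD_k/\tau_{k+1}\le c\,G_{k+1}|m_{k+1}-\bar m_k|_{k+1}\le2\sqrt c\,G_{k+1}|u_k|\le2\gamma^2G_{k+1}(1+\alpha_k).$$
The geometric mean of these bounds shows that
$$cD_k/\tau_{k+1}\lesssim\sqrt\gamma\,(G_{k+1}+1+\alpha_k).$$

Now sum (15). By (12), the terms containing $Y$ total at most $b\rho+b\eta\rho(t-s)$, and $\eta\rho=4\gamma^2$. Lemma 4.5 bounds the sum of the $G_{k+1}$. This gives (14). ∎

*Proof of Theorem 4.1.* Here $q_t=v_t$. We use the potential
$$V_t=\frac{\Psi_t}{c_1\chi^2}+\frac{\ln\tau_t}{\eta}.$$
Since $\Psi_t\ge0$ and $\eta\ge c_1\chi^2$, it satisfies
$$\tau_te^{\Psi_t}\le e^{\eta V_t}.\tag{16}$$

The divergence is unchanged when $C_{t+1}$ is divided by $1-\bar c$. After this division, $\operatorname{tr}(HC)$ has grown by a factor of at most $1+2c_1(\beta_t+\gamma Q_t)$. The determinant has grown by a factor of at least $1+c_1|u_t|^2$. Thus, for every $t$,
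$$\Psi_{t+1}-\Psi_t\le2c_1d(\beta_t+\gamma Q_t)-\ln(1+c_1|u_t|^2).\tag{17}$$

On a good interval, $c_1|u_t|^2\le\gamma$, so the logarithm in (17) is at least $(1-\gamma)c_1|u_t|^2$. Lemma 4.4 gives
$$|u_t|^2\ge\chi^2(\alpha_t^2-2\gamma\alpha_t),\qquad\ln(\tau_{t+1}/\tau_t)\le2\eta(\alpha_t-1)+b\gamma\eta .$$
The leading terms combine as $-\alpha^2+2(\alpha-1)=-1-(\alpha-1)^2$. Therefore
$$V_{t+1}-V_t\le-1-(\alpha_t-1)^2+b\big(\beta_t+\gamma Q_t+\gamma(1+\alpha_t^2)\big).$$

We sum this inequality. For the $Q_k$ we use (E2). For $k\ge S+t_0$ we use (14), and for earlier $k$ we use $\beta_k\le|u_k|^2\lesssim1/c$. The errors of size $b\sqrt\gamma(1+\alpha_k^2)$ are absorbed by half of the leading terms, because $1+\alpha^2\le3(1+(\alpha-1)^2)$. The result is
$$V_t-V_S\le-\frac{t-S}2+b\Big(\rho+\frac{\min(t_0,t-S)}{c}\Big),\qquad S\le t\le T.\tag{18}$$

*Part (a).* Suppose that $[0,T)$ is good. By Lemma 4.3, this has the stated probability. Since $\bar m_0=m_0$, we have $Y_0\le X_0\le1+G_0$. Hence $t_0/c\lesssim\gamma^{-9}d^2\ln\max(1,G_0)$, and in particular $t_0\le t_*$. From (16), (18) and $b\eta\rho\le1$,
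$$\tau_te^{\Psi_t}\le e\,\tau_0\exp\big(-\eta(t-t_*)/2\big).\tag{19}$$

Let $t\ge t_*$ and $r=|m_t-x^*|_t$. The point at distance $\min(r,\rho/2)$ from $m_t$ on the segment to $x^*$ lies in $B_t$. Convexity and $X_t\lesssim1$ therefore give $\varphi(m_t)\lesssim\tau_t\max(\rho,r)$. By (2) and (3),
$$r^2\lesssim d\,e^{\Psi_t}\varphi(m_t)/\tau_t .$$
Whichever term attains the maximum, it follows that $\varphi(m_t)\lesssim\rho\,\tau_te^{\Psi_t}$. Since $\rho=4d/\gamma^5$, inequality (19) proves (a).

*Part (b).* Put $\Lambda=\gamma^{-10}d^2$ and $W_t=V_t+\Lambda\ln(1+G_t)$. Divide time into consecutive blocks of length $L$.

Consider a good block $[S,S+L)$. By (10) and smoothness, $X_S\le1+2G_S$ and $Y_S\le X_S+G_S/5+\rho/50$. Together with (10) and (12) at the end of the block, this gives
$$\frac{at_0}{8\rho}\le\ln\rho+\ln(1+G_S),\qquad\ln(1+G_{S+L})\le\ln\rho+\frac{a(t_0-L)_+}{8\rho}.$$
Thus $\ln(1+G)$ increases over the block by at most $2\ln\rho-a\min(t_0,L)/(8\rho)$. We have $\Lambda a/(8\rho)=a/(32\gamma c)\ge b/c$ and $2\Lambda\ln\rho+b\rho\le L/6$. With (18), we conclude that
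$$W_{S+L}-W_S\le-L/3 .$$

For the other blocks we use a bound that holds in every iteration. Inequality (17) and the update rules give $V_{t+1}-V_t\lesssim\Xi_t$. The Lipschitz property of the gradient and $\sigma_{t+1}\ge e^{-\eta}\sigma_t$ give
$$G_{t+1}\le\frac{e^\eta\sqrt{1+\bar c\,\Xi_t}}{1-\bar c}\,(G_t+|y_t|).$$
Hence $W_{t+1}-W_t\lesssim\Lambda\Xi_t$.

A failure of (E1) affects at most two blocks. By Lemma 4.3 and the strong law for bounded martingale differences, the blocks that are not good almost surely have upper density at most $\delta=3L^2e^{-1/\sqrt c}$. Lemma 4.3 also implies $\Xi_t=O(\sqrt t)$, so a final incomplete block is negligible. The Cauchy–Schwarz inequality now gives
$$\limsup_{t\to\infty}\frac{W_t}t\le-\frac{1-\delta}3+\frac{b\Lambda\sqrt\delta}{c}\le-\frac14 .$$
The last step holds uniformly in $d$, because $\Lambda$ and $L$ are bounded by fixed powers of $1/c$.

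Finally, strong convexity and (3) give $\varphi(m_t)\lesssim d\,\tau_te^{\Psi_t}G_t^2$. By (16) and $\eta\Lambda\ge2$, this is at most $b\,d\,e^{\eta W_t}$. Part (b) follows. ∎

### 4.3. Remarks

**Few Flat Directions.** Let $C_0=I$. Suppose that $H$ has $k$ eigenvalues in $[1/\kappa,1]$ and that the others equal one, with arbitrary eigenvectors. Then $\Psi_0\le k\ln\kappa$, and for $\sigma_0=r_0$ the bound (7) becomes
$$O\big(dk\ln\kappa+d\ln(d/\varepsilon)\big).$$
The algorithm is told neither $k$ nor $\kappa$. Since $\nu>1$ is allowed, the other $d-k$ curvatures need only be comparable, and they may vary with the position. For any $H$ with condition number $\kappa$, we have $\Psi_0\le d\ln\kappa$, which gives $O(d^2\ln\kappa+d\ln(d/\varepsilon))$.

**Default Population Size.** For $\lambda=4+\lfloor3\ln d\rfloor$ and the usual positive weights, $a$ is bounded below by an absolute constant. Since $1/\gamma_0$ is polynomial in $\lambda$, the bound (7) then holds up to a factor polylogarithmic in $d$.

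**Initial Step-Size.** A step-size that is too large costs $O(d)$ iterations per factor of two. One that is too small costs $O(d^2)$ per factor of two in our bound, which allows for the rank-one update damaging $C_t$ while the step-size catches up.

## 5. Speed-Up Due to the Evolution Path

In this section we consider the cigar function
$$\varphi(x)=\frac12\Big(\frac{x_{(1)}^2}{\kappa}+\sum_{j=2}^dx_{(j)}^2\Big),\tag{20}$$
where $x_{(j)}=\mathbf e_j^{\mathrm T}x$ is the $j$th coordinate. For $C_0=I$ it has $\nu=1$ and $\Psi_0\le\ln\kappa$. We compare the CMA-ES first with its variant without cumulation, and then with all comparison-based algorithms.

### 5.1. Stagnation without Cumulation

**Theorem 5.1.** *Fix $\lambda$, the weights and $\gamma\le\gamma_0$, and assume (4) with $c_c=1$. Run the algorithm on (20) with $\kappa\ge d^3$, from $m_0=\mathbf e_1$, $C_0=I$ and $1/\kappa\le\sigma_0\le d^{-3}$. With probability tending to one as $d\to\infty$,*
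$$\varphi(m_t)\ge\varphi(m_0)/2\qquad\text{for all }t\le d^2 .$$

This initial state has $G_0=1/(\kappa\sigma_0\operatorname{tr}H)\le1$ and $d\tau_0\le2\kappa\,\varphi(m_0)$. Take $c_1=\gamma^{12}/d^2$ and $c_\mu\le\gamma c_1$. By Theorem 4.1, changing only $c_c$ from $1$ to $c_\sigma$ yields relative accuracy $\varepsilon$ in $O(d\ln(\kappa/\varepsilon))$ iterations. For $\kappa=d^3$, cumulation thus reduces the time to halve the error from more than $d^2$ to $O(d\ln d)$.

Theorem 5.1 also allows $c_1=0$, where the covariance update is the natural gradient update of [2]. The mechanism is that the step-size stays small on a ridge, as the approximate analysis in [3] predicts for isotropic sampling.

*Proof.* Let $T=d^2$. All $o(1)$ terms refer to $d\to\infty$. With probability $1-o(1)$, the interval $[0,T)$ is good. Since $G_0\le1$, we have $t_0=0$.

*The covariance matrix changes little.* By (1),
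$$(1-\bar c)C_t\preceq C_{t+1}\preceq C_t+\bar c\sum_iC_t^{1/2}z_iz_i^{\mathrm T}C_t^{1/2}.\tag{21}$$
Hence $\ln\operatorname{tr}(HC_t)$ increases by at most $\bar c\,Q_t$ in iteration $t$. The same holds for $\ln(C_t)_{11}$, with $H$ replaced by $\mathbf e_1\mathbf e_1^{\mathrm T}$ in the definitions of $Q_t$ and $\tau_t$. Both versions of $Q_t$ satisfy (9), so with probability $1-o(1)$ their sums over $t<T$ are at most $3\lambda T$. Thus, for all $t\le T$,
$$C_t\succeq(1-2\gamma^{12})I,\qquad(C_t)_{11}\le1+b\gamma^{12},\qquad\operatorname{tr}(HC_t)\le2d.\tag{22}$$

*A large step-size hides the long axis.* Put $\xi_t=\mathbf e_1^{\mathrm T}C_t^{1/2}y_t$. When $(C_t)_{11}\le2$, $|\xi_t|$ is at most $\sqrt2$ times the largest absolute value of $\lambda$ standard normal variables. In particular, $|\mathbb E_t\xi_t|\lesssim1$. Call iteration $t$ *blind* if (22) holds at $t$, $|(m_t)_{(1)}|\le2$ and $d^{-5/2}\le\sigma_t\le1$. We claim that, for large $d$,
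$$|\mathbb E_t\xi_t|\lesssim\gamma^6\quad\text{in every blind iteration.}\tag{23}$$

Let $n$ be the unit vector along $C_t^{-1/2}\mathbf e_1$. The component of $C_t^{1/2}\mathbf e_1$ orthogonal to $n$ has squared length $(C_t)_{11}-1/(C_t^{-1})_{11}\lesssim\gamma^{12}$. It therefore suffices to show that $\mathbb E_t[n^{\mathrm T}y_t]=o(1)$.

Let $\varphi_\perp$ be (20) without its first term. Since $C_t^{1/2}n$ is parallel to $\mathbf e_1$, the values $\varphi_\perp(x_i)$ are independent of $(n^{\mathrm T}z_i)_i$. Ranking by $\varphi_\perp$ would therefore give $\mathbb E_t[n^{\mathrm T}y_t]=0$. By the Cauchy–Schwarz inequality, it remains to show that the rankings by $\varphi$ and $\varphi_\perp$ differ with probability $o(1)$.

They can differ only if, for some $i\ne j$,
$$\frac{|\varphi_\perp(x_i)-\varphi_\perp(x_j)|}{\sigma_t^2}\le\frac{|(x_i)_{(1)}^2-(x_j)_{(1)}^2|}{2\kappa\sigma_t^2}.$$
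The right-hand side has expectation $O(1/(\kappa\sigma_t))=O(d^{-1/2})$, so it exceeds $d^{-1/4}$ with probability $O(d^{-1/4})$. For the left-hand side, condition on $z_j$ and on the part of $z_i$ orthogonal to $C_t^{-1/2}\mathbf e_2$. Then $\varphi_\perp(x_i)/\sigma_t^2$ is a quadratic polynomial in one standard normal variable, with leading coefficient $1/(2(C_t^{-1})_{22})\ge1/4$. It falls in a given interval of length $2d^{-1/4}$ with probability $O(d^{-1/8})$. This proves (23).

*The step-size stays bounded during blind iterations.* The variables $\xi_k-\mathbb E_k\xi_k$, multiplied by the indicator of $(C_k)_{11}\le2$, are martingale differences with sub-Gaussian parameter at most $b$. Moreover, $\omega^2\sum_{k\ge0}(1-c)^{2k}=\mu$. By the sub-Gaussian Azuma inequality and Markov's inequality, with probability $1-o(1)$,
$$\max_{t<T}\Big|\omega\sum_{k=0}^t(1-c)^{t-k}(\xi_k-\mathbb E_k\xi_k)\Big|\le\gamma\sqrt d,\qquad\sum_{k<T}|\xi_k|\le d^{9/4}.\tag{24}$$
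From now on assume that $[0,T)$ is good and that (22) and (24) hold.

Suppose that iterations $s,\dots,t-1$ are blind. We have $(v_{k+1})_{(1)}=\omega\sum_{l=0}^k(1-c)^{k-l}\xi_l$ and $\omega/c\lesssim\sqrt d/\gamma^2$. Hence (23) and (24) give
$$|(v_{k+1})_{(1)}|/\sqrt d\lesssim\gamma+\gamma^{-2}(1-c)^{k-s},\qquad s\le k<t .$$
By (22), $|u_k|^2\le2|v_{k+1}|^2\le4d\beta_k+2(v_{k+1})_{(1)}^2$. Using part 3 of Lemma 4.4 and $\sqrt\beta\le\gamma^{1/4}+\gamma^{-1/4}\beta$, we get
$$\alpha_k\lesssim\gamma^{1/4}+\gamma^{-1/4}\beta_k+\gamma^{-2}(1-c)^{k-s}.$$
Summing and applying (14),
$$\sum_{k=s}^{t-1}\alpha_k\le b\gamma^{1/4}\sum_{k=s}^{t-1}(1+\alpha_k)+\frac{b}{\gamma^2c}\le\frac12\sum_{k=s}^{t-1}(1+\alpha_k)+\frac1{2\eta}.$$
Thus $\eta\sum_{k=s}^{t-1}(\alpha_k-1)\le1$, that is, $\sigma_t\le e\,\sigma_s$.

*Conclusion.* We show by induction that $\sigma_t\le8d^{-5/2}$ for all $t\le T$. If this holds before time $t$, then (24) gives
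$$|(m_k)_{(1)}-1|\le8d^{-1/4}\le1/4\qquad\text{for }k\le t .$$
Suppose that $\sigma_t>d^{-5/2}$, and let $s$ be the first index such that $\sigma_s,\dots,\sigma_t$ all exceed $d^{-5/2}$. Then $s\ge1$, and $\sigma_s\le2d^{-5/2}$ by part 2 of Lemma 4.4. Iterations $s,\dots,t-1$ are blind, so $\sigma_t\le2e\,d^{-5/2}$. This completes the induction.

It follows that $(m_t)_{(1)}\ge3/4$, and hence $\varphi(m_t)\ge\frac9{16}\varphi(m_0)$, for all $t\le T$. ∎

A related bound holds for $c_c=1$ with any $\bar c\le1/2$ and any step-size rule. By (21), $\mathbb E(C_t)_{11}\le e^{\lambda\bar ct}$ and $(C_t)_{22}\ge e^{-2\bar ct}$. For each $t$, with probability at least $9/10$, the ratio of the extreme eigenvalues of $HC_t$ is therefore at least $\kappa e^{-(\lambda+2)\bar ct}/10$. With fixed $\lambda$ and learning rates of order $d^{-2}$, learning the shape of the cigar without cumulation takes $\Omega(d^2\ln\kappa)$ iterations.

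### 5.2. Optimality among Comparison-Based Algorithms

The counting method of Teytaud and Gelly [17] shows that the order in (7) cannot be improved on the cigar. For $d\ge2$, $\kappa\ge1$ and a unit vector $n$, let
$$\varphi_n(x)=\frac12\Big(\frac{(n^{\mathrm T}x-1)^2}{\kappa}+|x-(n^{\mathrm T}x)n|^2\Big).$$
This is a cigar with long axis $n$ and minimizer $n$.

**Proposition 5.2.** *Let $\varepsilon\le1/4$. Suppose that a randomized algorithm accesses $\varphi_n$ only through $N$ pairwise comparisons, and that for every $n$ it returns $x$ with $\varphi_n(x)\le\varepsilon\varphi_n(0)$ with probability at least $1/2$. Then*
$$N\ge\frac{d-1}{2\ln3}\,\ln\frac{\kappa}{4\varepsilon}.$$

Started from $m_0=0$, $\sigma_0=1$ and $C_0=I$, the CMA-ES matches this bound up to a constant factor for $\kappa\ge d$, within the horizon of Theorem 4.1(a). More generally, for $D\ge\ln d$ the quadratics with $\Psi_0\le D$ include the cigars with $\kappa=e^D$. The order $d(D+\ln(1/\varepsilon))$ is thus optimal in the worst case over each such class.

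*Proof.* A successful output satisfies $n^{\mathrm T}x\ge1/2$ and $|x-(n^{\mathrm T}x)n|\le\sqrt{\varepsilon/\kappa}$. The angle between $x$ and $n$ is then acute, with sine at most $h=2\sqrt{\varepsilon/\kappa}$. For a fixed $x$, such vectors $n$ form a spherical cap of normalized measure at most $h^{d-1}/2$.

Draw $n$ uniformly and fix the internal randomness of the algorithm. There are at most $3^N$ possible outputs, so the success probability is at most $3^Nh^{d-1}/2$. The claim follows. ∎

### 5.3. Similarity to Quasi-Newton Methods and Information Geometric Interpretation

**The Rank-One Update.** By [2, Theorem 4.1], the matrix $q_{t+1}q_{t+1}^{\mathrm T}-C_t$ is the natural gradient, with respect to $C$, of the log-likelihood of the point $m_t+\sigma_tq_{t+1}$; see also [9]. When $c_c=c_\sigma$, the derivative of the divergence in this direction is $d\beta_t-|u_t|^2$.

For a typical sample from the current distribution, both terms are of order $d$ and they cancel on average. The evolution path avoids this cancellation. By (5), it is a multiple of a displacement accumulated over about $1/c$ iterations. Selection prevents such displacements from growing in directions of high curvature, and Lemma 4.6 turns this into a bound on $\beta_t$. A path of ordinary Fisher length therefore reduces the divergence by order $c_1d$ per iteration, even when only one direction remains to be learned.

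**The Step-Size Update.** Cumulative step-size adaptation has two roles. Through (11), it keeps the step-size large enough for Lemma 4.6 to hold. It also contracts the distribution when the path is too short to improve the covariance matrix. The two updates respond to nearly the same path length, and their contributions to the potential add up to $-1-(\alpha_t-1)^2$, which is negative for every length.

**Quasi-Newton Methods.** The use of a trace and a log-determinant as a potential goes back to the analysis of BFGS by Byrd and Nocedal [4]. There, the secant equation supplies the curvature information that controls the trace. The CMA-ES has neither gradients nor function values, and inequality (14) takes the place of the secant equation.

## 6. Summary

In Section 4 we proved that the CMA-ES with both evolution paths converges linearly on the class (2). Its adaptation time is at most a constant times the dimension times the initial KL divergence, provided the initial step-size is not too small. In Section 5 we proved that the resulting linear dependence on the dimension is optimal on the cigar, and that it is lost when cumulation is removed from the rank-one update. These results answer the request in [2] for a theoretical foundation for the evolution paths.

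The constants are far from those used in practice. We also assumed equal cumulation rates and a rank-$\mu$ learning rate smaller than the rank-one learning rate, and $\gamma_0$ depends on $\nu$. The numerical default values are therefore not covered. Theorem 5.1 compares the two variants at the same learning rates, and it does not exclude a faster variant without cumulation whose learning rates are much larger. Extending the bound to the defaults, and to curved valleys in which the reference matrix $H$ must change during the run, remains open.
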